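\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\RR{\mathbb R}
\def\ep{\varepsilon}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title[On the optimal exponent in growth error bounds]
{On the optimal exponent in growth error bounds for convex semi-algebraic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine the worst-case H\"older exponent in the growth error bound condition for convex semi-algebraic functions of a given degree. If a convex function $f:\RR^n\to\RR$ attains its minimum and satisfies a nontrivial polynomial equation $P(x,f(x))=0$ of degree $D$, then the condition holds on bounded sets with the exponent $1/(0!+1!+\cdots+(D-1)!)$. This exponent does not depend on $n$, and it is optimal when $n\ge D-1\ge1$. The result extends to lower semi-continuous functions with infinite values. The same method gives the optimal exponent $q^{-n}$ when $P$ is a product of polynomials of degree at most $q$, and it extends Sturm's exponent $2^{1-D}$ from $D\times D$ semidefinite systems to all hyperbolicity cones of degree $D$. As an application, we obtain convergence rates with dimension-free exponents for the proximal point algorithm and, for smooth $f$ with known minimum value, for an adaptive heavy ball method.
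\end{abstract}

\maketitle

\section{\bf Introduction}

Consider the minimization problem
\begin{align}\label{mp}
\min_{x\in\RR^n} f(x),
\end{align}
where $f:\RR^n\to(-\infty,\infty]$ is proper, lower semi-continuous and convex, with minimum value $f_*$ and solution set $S\ne\emptyset$. The speed of many methods for (\ref{mp}) is governed by the H\"older growth error bound condition, which asks that on each bounded set
\begin{align}\label{GEB}
d(x,S)\le c\,(f(x)-f_*)^{1/E}
\end{align}
for some constant $c$. Here $d(x,S)$ is the distance from $x$ to $S$, and we call $E$ the \emph{order} of the bound. For convex functions (\ref{GEB}) is equivalent to a Kurdyka-{\L}ojasiewicz (KL) condition with exponent $1-1/E$, see \cite{BNPS,Jin}. Jin \cite[Corollary 3.6]{Jin} gave a direct proof that every proper, lower semi-continuous, semi-algebraic function satisfies (\ref{GEB}) for some $E$, and pointed out in \cite[Remark 3.7]{Jin} the difficulty of finding the value of $E$.

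The general estimates of $E$ grow at least exponentially with $n$. For a polynomial of degree $q$ one may take $E=(q-1)^n+1$ near a strict minimizer (\cite{Gw}) and $E=q(3q-3)^{n-1}$ in general (\cite{DK}). For a maximum of such polynomials with a strict minimizer, Koll\'ar \cite{Ko} obtained $E=\binom{n-1}{\lfloor (n-1)/2\rfloor}q^n$ and suggested that $q^n$ might suffice. Bounds for general semi-algebraic data are given in \cite{BM}. Without convexity the dependence on $n$ cannot be avoided: the quartic $x_n^4+\sum_{j<n}(x_{j+1}-x_j^2)^2$ requires $E\ge2^{n+1}$, see \cite[Example 1]{Ko}.

More is known for convex problems with a special description. Convex polynomials were studied in \cite{BLY,Li}. The recent paper \cite{EB} obtains the order $q$ for one convex polynomial of degree $q$, and an order at most $q^{\min\{J,n\}}$ for a system of $J$ of them. For linear matrix inequalities of size $D$, Sturm \cite{St} obtained the order $2^{D-1}$. These arguments use the convexity of the defining polynomials or the structure of matrices, and neither is available for a general convex semi-algebraic function.

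In this paper we will show that convexity alone removes the dimension from the exponent. We say that $f$ has \emph{degree at most $D$} if a nonzero polynomial of degree at most $D$ vanishes on the boundary of its epigraph. Here we assume that $\mbox{dom}(f)$ has nonempty interior, which can be arranged by restricting $f$ to the affine hull of its domain. For real-valued $f$ the definition simply means that $P(x,f(x))\equiv0$ for such a polynomial $P$. We will prove that every $f$ in (\ref{mp}) of degree at most $D$ satisfies (\ref{GEB}) with the order
\begin{align}\label{ED}
E(D):=0!+1!+\cdots+(D-1)!.
\end{align}
For each $D\ge2$ we will also construct a Lipschitz continuous convex function on $\RR^{D-1}$ of degree at most $D$ for which no smaller order works. Thus the exact worst-case orders for $D=2,3,4,5,6$ are $2,4,10,34,154$. Our results concern the exponent only; the constant $c$ depends on $f$ and on the bounded set.

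The proof gives two further sharp results. If the boundary of the epigraph is covered by finitely many hypersurfaces of degree at most $q$, then (\ref{GEB}) holds with $E=q^n$. This confirms Koll\'ar's suggestion for convex functions, even when the minimizer is not unique and the defining polynomials are not convex. Moreover, the intersection of a hyperbolicity cone of degree $D$ with any affine subspace meeting it has an error bound of Sturm's order $2^{D-1}$. For these cones a Lipschitz bound was proved in \cite{LRS} when the subspace is the span of a face.

Our argument follows a curve along which the error bound is worst. The orders of vanishing of linear forms on this curve define a flag of subspaces, and convexity forces the multiplicity of $P$ to change along the flag. The stepwise structure is modeled on the use of facial reduction in \cite{St} and on the relation between faces and multiplicities for hyperbolic polynomials (\cite{Re}). Anisotropic scalings of convex sets have been used before for smooth convex hypersurfaces, see \cite{Sc} for instance.

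As an application, we will derive convergence rates for the proximal point algorithm and for the adaptive heavy ball method of \cite{Jin} whose exponents depend on $D$ only.

\section{\bf Convexity implies dimension-free error bounds}

Let $C\subset\RR^N$ be a closed convex set with nonempty interior and let $P$ be a nonzero polynomial vanishing on $\partial C$. Then $C$ is semi-algebraic, because it is the closure of a union of connected components of $\{P\ne0\}$. Conversely, such a $P$ exists whenever $C$ is semi-algebraic. Let $L$ be an affine subspace with $F:=C\cap L\ne\emptyset$. We look for a positive integer $E$ such that for every bounded set $B\subset C$ there is a constant $c$ with
\begin{align}\label{EB}
d(x,F)\le c\, d(x,L)^{1/E},\quad \forall x\in B.
\end{align}

We first reduce (\ref{EB}) to a statement about curves, using standard facts from \cite{BCR}. If (\ref{EB}) fails, then there is $\bar x\in F$ such that $(\bar x,0)$ lies in the closure of the semi-algebraic set $\{(x,\ep):x\in C,\ d(x,L)<\ep\,d(x,F)^E\}$. By the curve selection lemma and a reparametrization, there is a semi-algebraic curve $x(t)\in C$ with
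\begin{align}\label{curve}
x(t)\to\bar x \ \mbox{ as } t\downarrow0 \quad\mbox{and}\quad d(x(t),F)=t
\end{align}
such that $d(x(t),L)=o(t^E)$. A semi-algebraic function $g(t)$ has a Puiseux expansion at $0$. We write $\ord g$ for its leading exponent, with $\ord0=\infty$. Move the origin to $\bar x$, let $A$ be the linear span of $F$, and put
$$
a:=\ord d(x(t),A),\qquad b:=\ord d(x(t),L).
$$
Since $F\subset A\subset L$ and $x(t)\notin L$, we have $1\le a\le b<\infty$. To prove (\ref{EB}) it therefore suffices to show that $b\le E$ for every semi-algebraic curve in $C$ satisfying (\ref{curve}). We fix such a curve.

Choose linear coordinates $y=(y_1,\dots,y_N)=(u,z)$ with $A=\{z=0\}$. Write $x(t)=(u(t),z(t))$ and let $v_i>0$ be the order of the $i$th coordinate of $x(t)$. After a linear change of $u$ and a linear change of $z$, we may assume that the finite orders within each of these two groups are distinct. The order along the curve of a linear form in $u$, or in $z$, is then the least order of a coordinate occurring in it. In particular, $a$ is the least order of a $z$-coordinate. For $\theta>1$ define
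$$
I_\theta:=\{i: y_i \mbox{ is a $z$-coordinate and } v_i\ge\theta\},\qquad
L_\theta:=\{y: y_i=0 \mbox{ for } i\in I_\theta\}.
$$
The subspaces $L_\theta$ increase with $\theta$. A linear form vanishing on $L$ is a form in $z$ of order at least $b$, so it involves only coordinates in $I_b$. Hence
\begin{align}\label{flag}
L_\theta=A \ \mbox{ for } 1<\theta\le a,\qquad A\subsetneq L_\theta\subset L \ \mbox{ for } a<\theta\le b.
\end{align}

For a weight vector $w\in[0,\infty)^N$ we write $t^wy:=(t^{w_1}y_1,\dots,t^{w_N}y_N)$. We call $w$ \emph{admissible} if there is a nonempty open set $U\subset\RR^N$ with $t^wU\subset C$ for all small $t>0$. For $\theta\ge1$ let
$$
w_i(\theta):=\begin{cases}\min\{v_i,1\} & \mbox{if $y_i$ is a $u$-coordinate},\\
\min\{v_i,\theta\} & \mbox{if $y_i$ is a $z$-coordinate}.\end{cases}
$$
Let also $w^0$ be the vector with weight $0$ on $u$ and weight $1$ on $z$.

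\begin{lemma}\label{lem1}
The vectors $w^0$ and $w(\theta)$, $\theta>1$, are admissible.
\end{lemma}

\begin{proof}
Consider the limits of $t^{-w}c(t)$ as $t\downarrow0$, where $c(t)\in C$. It suffices to show that these limits span $\RR^N$. Indeed, since $C$ is convex and $0\in C$, the sets $t^{-w}C$ then contain simplices converging to a nondegenerate simplex, and so they contain a fixed ball for small $t$.

Let $p\in F$ and $p'\in C$. For $w^0$, the curves $c(t)=p$ and $c(t)=tp'$ give limits which span the $u$-directions and the $z$-directions respectively. For $w(\theta)$, the curves $t^\theta p'$ give limits which span the coordinate directions in $I_\theta$. The curves $tp$ give limits which span the $u$-directions with $v_i\ge1$. The remaining coordinates are the $u$-coordinates with $v_i<1$ and the $z$-coordinates with $1\le v_i<\theta$, so their orders are distinct. For $c(t)=x(\lambda t)$ with $\lambda>0$ the limit exists, and its remaining coordinates are $c_i\lambda^{v_i}$ with $c_i\ne0$. These functions of $\lambda$ are linearly independent, which completes the proof.
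\end{proof}

The \emph{$w$-weight} of a monomial $y^\alpha$ is $\sum_i\alpha_iw_i$, and its \emph{$I_\theta$-degree} is $\sum_{i\in I_\theta}\alpha_i$. In the next two lemmas $P=P_1\cdots P_J$ is any factorization of $P$, possibly with $J=1$.

\begin{lemma}\label{lem2}
Let $w$ be admissible, let $a<\theta\le b$, and let $\mu_j$ be the least $I_\theta$-degree of a monomial of $P_j$. Then, for some $j$, one of the monomials of least $w$-weight in $P_j$ has $I_\theta$-degree at least $\mu_j+1$.
\end{lemma}

\begin{proof}
Let $W_j$ be the least weight in $P_j$ and let $\hat P_j$ be the sum of the terms of this weight. For $s\in[0,1]$ let $\pi_s$ be the map which multiplies the coordinates in $I_\theta$ by $s$. If the assertion is false, then for every $j$
$$
s^{-\mu_j}t^{-W_j}P_j(\pi_st^wy)\to\hat P_j(y)\quad\mbox{as } t\downarrow0,
$$
uniformly for $s\in(0,1]$ and bounded $y$. Shrink $U$ so that it is bounded and all $|\hat P_j|$ are bounded away from zero on it, and fix a sufficiently small $t$. For $y\in U$ the points $\pi_st^wy$, $0<s\le1$, then avoid $\partial C$. Since $\pi_1t^wy\in C$ and $C$ is closed, we obtain $\pi_0t^wy\in C\cap L_\theta\subset F\subset A$. But the points $\pi_0t^wy$, $y\in U$, fill an open subset of $L_\theta$. This contradicts (\ref{flag}).
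\end{proof}

Lemma \ref{lem2} will control the passage from $a$ to $b$. The next lemma controls $a$.

\begin{lemma}\label{lem3}
Assume $a>1$. Then $\dim A\ge1$, and some factor $P_j$ has the following property. If $H_j(u,z)$ is the part of $P_j$ of lowest degree in $z$ and $Q(u)$ is any coefficient of $H_j$ as a polynomial in $z$, then
\begin{align}\label{der}
\partial^\alpha Q(u(t))=O(t^{a-|\alpha|})\quad\mbox{for all multi-indices }\alpha.
\end{align}
In particular, $a\le\deg Q$ whenever $Q\ne0$.
\end{lemma}

\begin{proof}
If $\dim A=0$, then $A=F$ and $a=1$. This gives the first assertion. Expanding the coefficients in Puiseux series, we may write
$$
H_j(u(t)+tu',z')=t^{\nu_j}\left(G_j(u',z')+o(1)\right)
$$
with nonzero polynomials $G_j$. The coefficients on the left are $t^{|\alpha|}\partial^\alpha Q(u(t))/\alpha!$, so (\ref{der}) will follow if $\nu_j\ge a$ for some $j$.

For $p\in F$ with $\|p\|<1$ and $p'\in C$ consider
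$$
c(t):=(1-t-t^a)x(t)+tp+t^ap'\in C.
$$
It has the form $(u(t)+tu'_t,\ t^az'_t)$, where $u'_t$ tends to the $u$-part of $p$, and $z'_t$ tends to the sum of $\lim t^{-a}z(t)$ and the $z$-part of $p'$. As $p$ and $p'$ vary, the limits $(u',z')$ fill a set with nonempty interior. We choose them so that $G_j(u',z')\ne0$ for all $j$.

The point $(u(t)+tu'_t,0)=x(t)+tp+o(t)$ belongs to $L$. For small $t$ it is not in $F$, by (\ref{curve}), and hence it is not in $C$. Thus the segment joining it to $c(t)$ meets $\partial C$ at a point $(u(t)+tu'_t,\ st^az'_t)$ with $0<s\le1$. If $\mu_j$ denotes the degree of $H_j$ in $z$, the value of $P_j$ at this point is
$$
(st^a)^{\mu_j}\left[t^{\nu_j}\left(G_j(u',z')+o(1)\right)+O(t^a)\right].
$$
One of these values is zero, which is impossible for small $t$ if all $\nu_j<a$. This proves (\ref{der}). The last assertion follows by taking a derivative of $Q$ which is a nonzero constant.
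\end{proof}

For integers $0\le h\le D-1$ we set
\begin{align*}
E(h,D)&:=1+(D-h)+(D-h)(D-h+1)+\cdots+(D-h)\cdots(D-1)\\
&\phantom{:}=\frac{1}{(D-1-h)!}\sum_{i=D-1-h}^{D-1}i!.
\end{align*}
This number increases with $h$. We have $E(0,D)=1$, $E(1,D)=D$ and $E(D-1,D)=E(D)$.

\begin{theorem}\label{thm1}
Let $C\subset\RR^N$ be a closed convex set with nonempty interior, let $P\ne0$ be a polynomial vanishing on $\partial C$, and let $L$ be an affine subspace with $F=C\cap L\neq\emptyset$. Let $D$ and $q$ be positive integers.
\begin{enumerate}
\item[(i)] If $\deg P\le D$, then (\ref{EB}) holds with $E=E(D)$. More precisely, if $P$ vanishes to order at most $m$ at each point of $F$, then it holds with $E=E(h,D)$, where $h=\min\{\dim L,\,m,\,D-1\}$.
\item[(ii)] If $P$ is a product of polynomials of degree at most $q$, then (\ref{EB}) holds with $E=q^{\dim L}$.
\end{enumerate}
\end{theorem}

\begin{proof}
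(i) We use Lemmas \ref{lem2} and \ref{lem3} with $J=1$. Among the monomials of $P$, let $\mu_0$ be the least degree in $z$, let $\mu(\theta)$ be the least $I_\theta$-degree, and let $W(\theta)$ be the least $w(\theta)$-weight. Put
$$
\Delta(\theta):=D\theta-W(\theta).
$$
The step function $\mu(\theta)$ is nonincreasing. Lemma \ref{lem2} with $w=w^0$ shows that $\mu(\theta)<\mu_0$ for $a<\theta\le b$. Split $(a,b]$ into $r\ge0$ maximal intervals on which $\mu(\theta)$ is constant. Let $k_1,\dots,k_r$ be the successive values of $D-\mu(\theta)$ and let $k_0:=D-\mu_0$. Different intervals have different subspaces $L_\theta$, so
\begin{align}\label{ks}
0\le k_0<k_1<\cdots<k_r\le D,\qquad r\le\dim L-\dim A.
\end{align}

Let $(\sigma,\theta]$ be one of these intervals and write $\mu=\mu(\theta)$ and $k=D-\mu\ge1$. Some monomial of $P$ has degree $\mu$ in the $z$-coordinates of order greater than $\sigma$. It has at most $k$ other factors, each of weight at most $\sigma$. Therefore
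$$
W(\theta)\le\mu\theta+k\sigma.
$$
On the other hand, Lemma \ref{lem2} provides a monomial of weight $W(\theta)$ with $I_\theta$-degree at least $\mu+1$. Passing from $w(\theta)$ to $w(\sigma)$ lowers each weight in $I_\theta$ by $\theta-\sigma$ and raises no weight. Therefore
$$
W(\sigma)\le W(\theta)-(\mu+1)(\theta-\sigma).
$$
In terms of $\Delta$ these two inequalities read
$$
k(\theta-\sigma)\le\Delta(\theta)\le\Delta(\sigma)+(k-1)(\theta-\sigma).
$$
Consequently $\theta-\sigma\le\Delta(\sigma)$ and $\Delta(\theta)\le k\Delta(\sigma)$. Applying this to the $r$ intervals in turn gives
\begin{align}\label{bsum}
b\le a+\Delta(a)\sum_{i=0}^{r-1}k_1\cdots k_i,
\end{align}
where an empty product equals $1$.

We next estimate $a$ and $\Delta(a)$. All $z$-coordinates have weight $a$ in $w(a)$, so $W(a)\ge\mu_0a$ and hence
\begin{align}\label{D0}
\Delta(a)\le k_0a.
\end{align}
We claim that
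\begin{align}\label{D1}
a\le k_0\quad\mbox{and}\quad\Delta(a)\le(k_0-1)k_0\qquad\mbox{if } a>1.
\end{align}
The polynomials $Q$ in Lemma \ref{lem3} have degree at most $k_0$, which gives $a\le k_0$. If $a\le k_0-1$, the second inequality follows from (\ref{D0}). Otherwise $\beta:=a-k_0+1\in(0,1]$. By (\ref{der}), all derivatives of $Q$ of order less than $k_0$ vanish at $0$, so each $Q$ is homogeneous of degree $k_0$. A coordinate occurring in $Q$ then occurs in one of its derivatives of order $k_0-1$. This derivative is a linear form in $u$ which is $O(t^\beta)$ along the curve. Hence the coordinate has order, and thus weight, at least $\beta$. Every monomial of $P$ of degree $\mu_0$ in $z$ therefore has weight at least $\mu_0a+k_0\beta$. So do the other monomials, because $a=k_0-1+\beta\ge k_0\beta$. Thus $\Delta(a)\le k_0(a-\beta)=(k_0-1)k_0$, and (\ref{D1}) is proved.

Now let $l_0<\cdots<l_j$ be the sequence $k_0,\dots,k_r$ if $a=1$, and the sequence $k_0-1,k_0,\dots,k_r$ if $a>1$. In both cases (\ref{bsum})--(\ref{D1}) give
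\begin{align}\label{bl}
b\le1+l_0+l_0l_1+\cdots+l_0\cdots l_{j-1}.
\end{align}
We have $j\le\dim L$ by (\ref{ks}) and Lemma \ref{lem3}. Furthermore $\mu_0\le m$. If $a>1$ we even have $\mu_0\le m-1$, since (\ref{der}) shows that all $Q$ vanish at $0$. Thus $l_0\ge D-m$ in both cases, and so $j\le m$. If $l_0=0$, then (\ref{bl}) gives $b=1$. If $l_0\ge1$, then $j\le D-1$ and hence $j\le h$. Since $l_i\le D-j+i$, we conclude from (\ref{bl}) that $b\le E(j,D)\le E(h,D)$.

(ii) Let $a=\tau_0<\cdots<\tau_r=b$, where $\tau_0,\dots,\tau_{r-1}$ are the orders of $z$-coordinates which are less than $b$. Then $r\le\dim L-\dim A$ by (\ref{flag}). For $1\le i\le r$ apply Lemma \ref{lem2} with $\theta=\tau_i$ and $w=w(\theta)$. The least weight in the resulting factor $P_j$ is at least $(\mu_j+1)\tau_i$. It is also at most $\mu_j\tau_i+q\tau_{i-1}$, because the coordinates outside $I_\theta$ have weight at most $\tau_{i-1}$. Hence $\tau_i\le q\tau_{i-1}$ and $b\le q^ra$. By Lemma \ref{lem3}, either $a=1$, or $a\le q$ and $\dim A\ge1$. In both cases $b\le q^{\dim L}$.
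\end{proof}

We next improve the order for hyperbolicity cones. A homogeneous polynomial $P$ of degree $D\ge1$ with $P(e)=1$ is \emph{hyperbolic} with respect to $e$ if $\lambda\mapsto P(\lambda e-x)$ has only real roots for every $x$. These roots are the eigenvalues of $x$, and the number of nonzero ones, counted with multiplicity, is the rank of $x$. The points with nonnegative eigenvalues form the \emph{hyperbolicity cone} $C$. It is closed and convex, it contains $e$ in its interior, and $P$ vanishes on $\partial C$, see \cite{Ga,Re}.

We will use the Helton-Vinnikov theorem (\cite{HV,LPR}). It states that a form of degree $k$ in $(\lambda,\alpha,\beta)$ which is hyperbolic with respect to $(1,0,0)$ equals $\det(\lambda I-\alpha X-\beta Y)$ for some real symmetric $k\times k$ matrices $X$ and $Y$.

\begin{lemma}\label{lem4}
Let $C$ be a hyperbolicity cone, let $M$ be an affine subspace, and let $g\in M$ have the largest rank $k$ among the points of $M$. Let $y$ range over a bounded subset of $M\setminus C$. If $\delta,\ep\in(0,1/2]$ and both points $y\pm\delta(g-y)+\ep e$ belong to $C$, then $k\ge1$ and $\delta^2\le c\ep$. If $k=1$, then $\delta\le c\ep$. Here $c$ does not depend on $y$, $\delta$ or $\ep$.
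\end{lemma}

\begin{proof}
Since $y$ has a negative eigenvalue, $k\ge1$. The form $P(\lambda e-\alpha y-\beta g)$ is divisible by $\lambda^{D-k}$ when $\alpha+\beta=1$, and hence identically by homogeneity. The quotient is hyperbolic, so it equals $\det(\lambda I-\alpha X-\beta Y)$. The eigenvalues of $Y$ are the nonzero eigenvalues of $g$, so $\|Y\|$ and $\|Y^{-1}\|$ do not depend on $y$. The norm of $X$ is bounded, and there is a unit vector $\xi$ with $\xi^TX\xi<0$. By assumption the matrices
$$
Z_\pm:=(1\mp\delta)X\pm\delta Y+\ep I
$$
are positive semidefinite. Their sum is $2X+2\ep I$, so $\xi^TZ_\pm\xi\le2\ep$. It follows that $\|Z_\pm\xi\|^2\le\|Z_\pm\|\,\xi^TZ_\pm\xi=O(\ep)$, and that $\|Z_\pm\xi\|\le2\ep$ if $k=1$. Both estimates follow by applying the identity $(1+\delta)Z_+-(1-\delta)Z_-=2\delta(Y+\ep I)$ to $\xi$.
\end{proof}

\begin{theorem}\label{thm2}
Let $C$ be the hyperbolicity cone of a polynomial of degree $D$ and let $L$ be an affine subspace with $C\cap L\ne\emptyset$. Then (\ref{EB}) holds with $E=2^{D-1}$.
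\end{theorem}

\begin{proof}
We keep the coordinates centered at $\bar x$; ranks refer to the original points. Split $(1,b]$ into maximal intervals on which the largest rank of a point of $L_\theta$ is constant. Let $(\sigma,\theta]$ be one of them, with rank $k$. It suffices to show that $k\ge2$ and $\theta\le2\sigma$, since there are then at most $D-1$ intervals.

Choose $g$ of rank $k$ in $L_{\sigma'}$, where $\sigma'$ is slightly larger than $\sigma$. Let $\pi$ be the coordinate projection onto $L_\theta$. We claim that there are $\eta>0$ and bounded points $y=y(t)\in L_\theta\setminus C$ with
\begin{align}\label{seg}
d\left(y\pm\eta t^\sigma(g-y),\,C\right)=O(t^\theta).
\end{align}

Suppose first that $\theta>a$. Take $w=w(\theta)$ and the open set $U$ given by Lemma \ref{lem1}. Choose $y'\in U$ with $\pi y'\notin A$ and put $y=t^w\pi y'$. Then $y\in L\setminus A$, so $y\notin C$. The nonzero coordinates of $g$ have weight at most $\sigma$, so $t^\sigma g=t^wg_t$ with $g_t$ bounded. For small $\eta$ the points $y'_\pm:=y'\pm\eta(g_t-t^\sigma y')$ lie in $U$. The points in (\ref{seg}) are $t^w\pi y'_\pm$, and they differ from $t^wy'_\pm\in C$ by $O(t^\theta)$.

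If $\theta\le a$, then (\ref{flag}) shows that $\sigma=1$, $\theta=a$ and $L_\theta=A$. Take $p$ in the relative interior of $F$ with $\|p\|<1$ and put $y=(1-t)\pi x(t)+tp$. Then $y=x(t)+tp+o(t)$ lies in $A\setminus F$, so $y\notin C$. For small $\eta$ the points $p_\pm:=p\pm\eta(g-y)$ lie in $F$. The points in (\ref{seg}) differ from $(1-t)x(t)+tp_\pm\in C$ by $O(t^a)$. This proves the claim.

Since $e$ is interior to the cone, (\ref{seg}) allows us to apply Lemma \ref{lem4} with $M=L_\theta$, $\delta=\eta t^\sigma$ and $\ep$ a constant multiple of $t^\theta$. Letting $t\downarrow0$ gives $k\ge1$ and $\theta\le2\sigma$. The case $k=1$ would give $\theta\le\sigma$, so $k\ge2$.
\end{proof}

\begin{remark}
For the cone of positive semidefinite $D\times D$ matrices, Theorem \ref{thm2} is due to Sturm \cite{St}, who also showed that $2^{D-1}$ cannot be lowered. Theorem \ref{thm2} is therefore sharp.
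\end{remark}

\section{\bf Growth error bound conditions for convex semi-algebraic functions}

We now apply Theorem \ref{thm1} to epigraphs.

\begin{theorem}\label{thm3}
Let $f:\RR^n\to(-\infty,\infty]$ be a lower semi-continuous convex function whose domain has nonempty interior, and let $P\ne0$ be a polynomial vanishing on the boundary of its epigraph. Let $\gamma\in\RR$ be such that $S:=\{f\le\gamma\}\ne\emptyset$. Then for every bounded set $B\subset\RR^n$ there is a constant $c$ such that
\begin{align}\label{GEB2}
d(x,S)\le c\,[f(x)-\gamma]_+^{1/E},\quad\forall x\in B,
\end{align}
where $E$ may be chosen as follows:
\begin{enumerate}
\item[(i)] $E=E(\min\{n,D-1\},D)\le E(D)$ if $\deg P\le D$;
\item[(ii)] $E=q^n$ if $P$ is a product of polynomials of degree at most $q$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $C$ be the epigraph of $f$ and let $L=\RR^n\times\{\gamma\}$, so that $F=S\times\{\gamma\}$. The points $(x,f(x))$ with $x\in B$ and $\gamma<f(x)\le\gamma+1$ form a bounded subset of $C$. For these $x$, Theorem \ref{thm1} gives (\ref{GEB2}). For the other $x\in B$ the inequality holds after enlarging $c$, because $d(x,S)$ is bounded on $B$.
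\end{proof}

\begin{corollary}\label{cor1}
Let $f$ and $E$ be as in Theorem \ref{thm3} and assume that $f$ attains its minimum value $f_*$. Then on each bounded set there holds the KL condition
$$
(f(x)-f_*)^{1-1/E}\le c\,d(0,\partial f(x))\quad\mbox{whenever } f_*<f(x)<\infty.
$$
\end{corollary}

\begin{proof}
As in \cite{BNPS}, combine (\ref{GEB2}) for $\gamma=f_*$ with the inequality $f(x)-f_*\le\|\xi\|\,d(x,S)$, which holds for all $\xi\in\partial f(x)$ by convexity.
\end{proof}

\begin{remark}
If $\nabla P$ does not vanish at the zeros of $P$ in $S\times\{\gamma\}$, we may take $m=1$ in Theorem \ref{thm1} and obtain (\ref{GEB2}) with $E=D$. For a convex polynomial $f$ and $P(x,s)=s-f(x)$, this recovers the order found in \cite{EB}. Orders larger than $D$ can thus arise only from singular points of $\{P=0\}$.
\end{remark}

The order in Theorem \ref{thm3} (ii) is optimal by a convex version of \cite[Example 1]{Ko}. The function
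$$
\max\{|x_1|^q-x_2,\ \dots,\ |x_{n-1}|^q-x_n,\ |x_n|^q\}
$$
vanishes at the origin, is positive elsewhere, and equals $t^{q^n}$ at $(t,t^q,\dots,t^{q^{n-1}})$ for $t>0$. To show that the factorials in (i) are also needed, we use a sequence of nested power cones.

\begin{theorem}\label{thm4}
Let $1\le n\le D-1$ with $D-n$ odd. There is a Lipschitz continuous convex function $f:\RR^n\to[0,\infty)$ of degree at most $D$, vanishing exactly at the origin, and a curve $x(t)\to0$ such that
\begin{align}\label{sharp}
\|x(t)\|\ge t\quad\mbox{and}\quad f(x(t))=O(t^{E(n,D)})\quad\mbox{as } t\downarrow0.
\end{align}
In particular, for $D\ge2$ the order $E(D)$ is optimal in every dimension at least $D-1$.
\end{theorem}

\begin{proof}
Put $D_j:=D-n+j$. Starting from $R_0:=y_0^{D_0}$ and $K_0:=\{(y_0,y_1):y_0\ge0\}$, define for $1\le j\le n$
\begin{align*}
R_j&:=y_{j+1}R_{j-1}-y_j^{D_j},\\
K_j&:=\{(y_0,\dots,y_{j+1}):(y_0,\dots,y_j)\in K_{j-1},\ y_{j+1}\ge0,\ R_j\ge0\}.
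\end{align*}
The polynomial $R_j$ is homogeneous of degree $D_j$ and $K_j$ is a closed cone. On $K_{j-1}$ we have $y_j^{D_j}=|y_j|^{D_j}$, since $D_1$ is even and $y_j\ge0$ for $j\ge2$.

We show by induction that $K_j$ is convex, that $R_j^{1/D_j}$ is concave on $K_j$, and that the points of $K_j$ with $R_j>0$ are interior points. This is clear for $j=0$. For $j\ge1$, the function $g:=(y_{j+1}R_{j-1})^{1/D_j}$ is a weighted geometric mean of $y_{j+1}$ and $R_{j-1}^{1/D_{j-1}}$, so it is concave on $K_{j-1}\times[0,\infty)$. The set of pairs $(y,\rho)$ with $y\in K_j$ and $0\le\rho\le R_j(y)^{1/D_j}$ is described by
$$
y\in K_{j-1}\times[0,\infty),\qquad\rho\ge0,\qquad\left(\rho^{D_j}+|y_j|^{D_j}\right)^{1/D_j}\le g(y).
$$
This set is convex, which proves the first two claims. If $R_j>0$ at a point of $K_j$, then $y_{j+1}>0$ and $R_{j-1}>0$ there, and the third claim follows. In particular, $R_n$ vanishes on $\partial K_n$.

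Next let $y_j(t):=c_jt^{\rho_j}$, where $c_0=c_1=1$, $\rho_0=0$, $\rho_1=1$ and
$$
c_{j+1}:=c_j^{D_j}+1,\qquad\rho_{j+1}:=D_j\rho_j-D_{j-1}\rho_{j-1},\qquad1\le j\le n.
$$
By induction $R_j(y(t))=t^{D_j\rho_j}$, so $y(t)$ is interior to $K_n$ for $t>0$. Since $D_j=D_{j-1}+1$, we have $\rho_{j+1}-\rho_j=D_{j-1}(\rho_j-\rho_{j-1})$. Therefore
$$
\rho_{n+1}=1+D_0+D_0D_1+\cdots+D_0\cdots D_{n-1}=E(n,D).
$$

Let $e:=y(1)$ and define
$$
f(x):=\min\{s\in\RR:(1,x,0)+se\in K_n\},\qquad x\in\RR^n.
$$
The last coordinate shows that $f\ge0$. Since $e$ is interior to the convex cone $K_n$, the function $f$ is finite, convex and Lipschitz continuous. Its graph lies in the zero set of $R_n((1,x,0)+se)$, which is a polynomial of degree $D$ because $R_n(e)\ne0$. On $K_n$, the equality $y_{j+1}=0$ forces $y_j=0$ for $j\ge1$. As $(1,0,\dots,0)\in K_n$, it follows that $f(x)=0$ exactly when $x=0$. Finally, let $x(t):=(y_1(t),\dots,y_n(t))$. The point $(1,x(t),0)$ is at distance $y_{n+1}(t)$ from $y(t)\in K_n$, so $f(x(t))=O(y_{n+1}(t))$. This proves (\ref{sharp}).

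For the last assertion take $n=D-1$, and in higher dimensions add variables on which $f$ does not depend.
\end{proof}

\section{\bf An application: dimension-free convergence exponents}

We consider two methods for (\ref{mp}). The first is the proximal point algorithm
$$
x_{k+1}=\arg\min_{x\in\RR^n}\left\{f(x)+\frac1{2\tau}\|x-x_k\|^2\right\}
$$
with a fixed $\tau>0$. Since $(x_k-x_{k+1})/\tau\in\partial f(x_{k+1})$, its iterates satisfy
\begin{align}\label{ppa}
\|x_{k+1}-\hat x\|^2\le\|x_k-\hat x\|^2-2\tau(f(x_{k+1})-f_*),\quad\forall\hat x\in S.
\end{align}
The second is the adaptive heavy ball method \cite[Algorithm 1]{Jin}, which applies when $f$ has a Lipschitz continuous gradient and $f_*$ is known. By \cite[Lemma 4.2]{Jin}, its iterates satisfy
\begin{align}\label{ahb}
\|x_{k+1}-\hat x\|^2\le\|x_k-\hat x\|^2-c_0(f(x_k)-f_*),\quad\forall\hat x\in S,
\end{align}
where $c_0>0$ depends only on the step-size and the Lipschitz constant.

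\begin{theorem}\label{thm5}
Let $f$ be a proper, lower semi-continuous, convex function of degree at most $D$, where $D\ge3$, and assume $S\ne\emptyset$. Let $\{x_k\}$ be generated by the proximal point algorithm or, under the additional assumptions above, by the adaptive heavy ball method. Then $x_k$ converges to some $x^\dag\in S$ and
\begin{align}\label{rate}
\|x_k-x^\dag\|\le c\,k^{-1/(E(D)-2)},\quad\forall k\ge1,
\end{align}
where $c$ can be chosen uniformly for $x_0$ in a bounded set. For the proximal point algorithm, the exponent in this uniform estimate is optimal when $n\ge D-1$.
\end{theorem}

\begin{proof}
We follow the argument of \cite[Theorem 4.4]{Jin}. Write $E=E(D)$ and $\delta_k=d(x_k,S)^2$. By (\ref{ppa}) or (\ref{ahb}), the iterates stay in a bounded set and $\delta_k$ is nonincreasing. Theorem \ref{thm3} therefore gives $\delta_{k+1}\le\delta_k-c_1\delta_{k+1}^{E/2}$ for both methods. Treating the cases $\delta_{k+1}\ge\delta_k/2$ and $\delta_{k+1}<\delta_k/2$ separately, we obtain $\delta_{k+1}\le\delta_k-c_2\delta_k^{E/2}$ with some $c_2>0$. As long as $\delta_{k+1}>0$, the convexity of $s\mapsto s^{1-E/2}$ then yields
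$$
\delta_{k+1}^{1-E/2}\ge\delta_k^{1-E/2}+c_2(E/2-1).
$$
Hence $d(x_k,S)=O(k^{-1/(E-2)})$. Since the distance to each point of $S$ is nonincreasing, we have $\|x_l-x_k\|\le2d(x_k,S)$ for $l\ge k$. This proves the convergence and (\ref{rate}).

For the optimality take $f$ and $x(t)$ from Theorem \ref{thm4} with $n=D-1$, and start the proximal point algorithm at $x_0=x(t)$. Since $\|x_{j+1}-x_j\|^2\le2\tau(f(x_j)-f(x_{j+1}))$, we have
$$
\|x_k-x_0\|^2\le k\sum_{j<k}\|x_{j+1}-x_j\|^2\le2\tau kf(x_0)\le c_3kt^E.
$$
Given $k$, choose $t=c_4k^{-1/(E-2)}$ with a small constant $c_4>0$. Then $\|x_0\|\le1$ and $\|x_k-x_0\|\le t/2$, so that $d(x_k,S)=\|x_k\|\ge t/2$. Adding variables on which $f$ does not depend gives the same bound for $n>D-1$.
\end{proof}

\end{document}
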